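# Following an Inexact Trust Region Step as the Penalty Parameter Decreases

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the trust region problem for a quadratic penalty function with $n$ variables and $t$ constraints. Its Hessian is $B+\frac1\mu AA^T$, and we hold $A$ and $B$ fixed. We ask how often a step of accuracy $\sigma$ is forced to change discontinuously as $\mu$ decreases. For a normalized problem, $O(t\min\{n,\,t\ln^2(1/\sigma)\})$ jumps always suffice. In particular, there is a bound that does not involve the number of variables. For any fixed $\epsilon>0$, we construct examples that attain this order when $\ln(1/\sigma)\ge C_\epsilon t^\epsilon$, and that attain it to within a factor $t^\epsilon$ already when $\sigma\le(2t)^{-C_\epsilon}$. For small $\sigma$ and $t\ge1/\sigma$ the worst case is of order $1/\sigma$. Each forced jump in the examples is at least as long as the trust region radius.

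## I. Introduction.

A trust region method for the penalty function $f(x)+\frac1{2\mu}\|c(x)\|^2$, with $n$ variables and $t\le n$ constraints, takes its step from the problem

$$\text{minimize }\ \psi_\tau(s)=g(\tau)^Ts+\tfrac12s^TH(\tau)s\quad\text{subject to }\|s\|\le\Delta, \tag{1.1}$$

where

$$\tau=1/\mu,\qquad g(\tau)=g_0+\tau Ac,\qquad H(\tau)=B+\tau AA^T. \tag{1.2}$$

Here $g_0$ is the gradient of $f$, $c\in R^t$ holds the constraint values, $A\in R^{n\times t}$ holds their gradients, and $B$ is symmetric. All norms are 2-norms, and $\psi_\tau^*$ is the optimal value. We keep the current point fixed and assume that $B$ does not depend on $\mu$. This assumption is exact for linear constraints, and for any constraints when $c=0$.

Coleman and Hempel [1987] adapted the method of Moré and Sorensen [1983] to (1.2). For one given $\mu$, their algorithm returns a step with

$$\psi_\tau(s)-\psi_\tau^*\le\sigma_1(2-\sigma_1)\max\{|\psi_\tau^*|,\sigma_2\},\qquad\|s\|\le(1+\sigma_1)\Delta. \tag{1.3}$$

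They left the efficient reduction of $\mu$ as their main remaining task. A natural improvement would be to solve (1.1) once and then carry the step along continuously as $\mu$ falls. This can fail at a "hard case", where the minimizer moves to the other side of the ball and the continuation has to be restarted. But (1.3) accepts many steps, and that freedom may remove most of the restarts. Our purpose is to find how many it cannot remove.

After rescaling $s$ and $\psi_\tau$ we may assume

$$\Delta=1,\qquad\|B\|\le1,\qquad\|g_0\|\le1. \tag{1.4}$$

No bound is placed on $A$ or $c$.

**Definition(1.5):** A *$\sigma$-step* at $\tau$ is a vector $s$ with $\|s\|\le1+\sigma$ and $\psi_\tau(s)\le\psi_\tau^*+\sigma$. A *$\sigma$-path* assigns a $\sigma$-step $s(\tau)$ to every $\tau>0$. A *jump* is a point of discontinuity of the path. Its *size* is the limiting diameter of the image of a shrinking neighborhood of that point. Let $J(n,t,\sigma)$ be the least number such that every problem (1.1), (1.2), (1.4) with $A$ of full column rank has a $\sigma$-path with at most that many jumps.

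Throughout, $C$ denotes a positive absolute constant and $C_\epsilon$ one that depends only on $\epsilon$. Their values may change between occurrences.

**Theorem(1.6):** Let $n\ge2$, $1\le t\le n$, $0<\sigma\le\frac12$ and $0<\epsilon\le1$. Put

$$D=\min\{n,\ t\ln^2(1/\sigma)\}.$$

(i) $J(n,t,\sigma)\le CtD$ and $J(n,t,\sigma)\le3/\sigma$.

(ii) If $\ln(1/\sigma)\ge C_\epsilon t^\epsilon$, then $J(n,t,\sigma)\ge tD/C_\epsilon$.

(iii) If $\sigma\le(2t)^{-C_\epsilon}$, then $J(n,t,\sigma)\ge t^{1-\epsilon}D/C_\epsilon$.

(iv) If $t\ge2$ and $\sigma\le1/C$, then $J(n,t,\sigma)\ge\min\{t,1/\sigma\}/C$.

The paths in (i) satisfy $\|s\|\le1$. The examples in (ii)–(iv) have $c=0$, and these bounds hold even if only jumps of size at least 1 are counted.

Thus, at high accuracy and for large $n$, the worst case is of order $t^2\ln^2(1/\sigma)$. Part (iii) shows that $O(\log t)$ digits of accuracy already force nearly $t^2$ jumps. By the second bound in (i), that many digits are also necessary.

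The theorem carries over to (1.3). If $\sigma_2>0$, a $\sigma_1\sigma_2$-step satisfies (1.3). Conversely, $c=0$ implies $|\psi_\tau^*|\le\frac32$. In our examples, therefore, every step satisfying (1.3) is a $3\sigma_1$-step, for any $\sigma_2\in[0,1)$.

It is known that solutions of (1.1) need not vary continuously with the data. The preprint arXiv:2612.36863 shows, for instance, that the KKT mapping has in general no continuous selection. Hard cases solve a rectangular two-parameter eigenvalue problem, which generically has $n(n+1)/2$ complex solutions (Shapiro and Shapiro [2009]; Hochstenbach, Košir and Plestenjak [2023]). Such a count grows with $n$, and it does not say which hard cases matter at a given tolerance. For convex problems, the number of pieces in an approximate solution path was studied by Giesen, Jaggi and Laue [2012] and Mairal and Yu [2012]. There the acceptable points form a convex set, whereas our lower bounds come from that set being disconnected. We know of no published bounds on the number of jumps forced on inexact trust region steps.

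Section 2 relates jumps to the smallest eigenvalue of $H(\tau)$ and its eigenvector. Section 3 proves the upper bounds. The examples are built in Section 4, with one computation deferred to Appendix A.

## II. Structure of the problem.

In this section we give one tool for limiting jumps and one for forcing them. We start from the usual optimality conditions.

**Lemma(2.1):** A vector $s$ with $\|s\|\le1$ minimizes $g^Ts+\frac12s^THs$ over the unit ball if and only if, for some $\alpha\ge0$, the matrix $H+\alpha I$ is positive semidefinite, $(H+\alpha I)s=-g$, and $\alpha(1-\|s\|)=0$. If $H+\alpha I$ is nonsingular, the minimizer is unique.

**Proof:** See Sorensen [1982].

The next lemma is an elementary form of the algebraic count mentioned above. Its use of symmetric matrices follows the compression of Alsubaie, as described by Hochstenbach, Košir and Plestenjak [2023].

**Lemma(2.2):** For any $A\in R^{n\times t}$ and any $\delta>0$, there is a $\delta$-path in the unit ball with at most $nt$ jumps.

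**Proof:** Perturb $B$ and $g_0$ so that $B$ has distinct eigenvalues and $g_0$ is orthogonal to none of its eigenvectors. This can be done while changing $\psi_\tau$ by at most $\delta/2$ on the ball, uniformly in $\tau$. Exact minimizers of the new problem then form a $\delta$-path for the old one.

For the new problem consider the linear map

$$\mathcal L(\tau):\ X\mapsto\big(H(\tau)X-XH(\tau),\ Xg(\tau)\big).$$

It takes symmetric matrices to pairs consisting of a skew-symmetric matrix and a vector. Both spaces have dimension $n(n+1)/2$. Write $\mathcal L(\tau)=\mathcal L_0+\tau\mathcal L_1$.

A matrix that commutes with $B$ is diagonal in the eigenbasis of $B$. If it also annihilates $g_0$, it is zero. Hence $\mathcal L_0$ is nonsingular. Since $\mathcal L_1X$ depends only on $XA$, the rank of $\mathcal L_1$ is at most $nt$. So $\mathcal L(\tau)$ is singular for at most $nt$ values of $\tau$.

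If the minimizer at $\tau$ is not unique, Lemma(2.1) gives a null vector $v\ne0$ of $H+\alpha I$. Then $v^Tg=0$ and $\mathcal L(\tau)(vv^T)=0$. Wherever the minimizer is unique, compactness makes every selection of minimizers continuous. ∎

Let $\lambda_1(\tau)\le\lambda_2(\tau)$ be the two smallest eigenvalues of $H(\tau)$. On an interval where $\lambda_1$ is simple, $v(\tau)$ denotes a continuously chosen unit eigenvector for it. A superscript $+$ denotes the pseudoinverse.

**Lemma(2.3):** Assume (1.4) and $c=0$. Suppose that for some $\gamma>0$ and all $\tau\in[a,b]$,

$$\lambda_1+\gamma\le\min\{0,\lambda_2\},\qquad\|(H-\lambda_1I)^+g_0\|\le\tfrac14.$$

Suppose also that $g_0^Tv(a)$ and $g_0^Tv(b)$ have opposite signs and moduli at least $\omega>0$. If $\sigma\le\min\{\gamma,\omega\}/100$, then every choice of $\sigma$-steps on $[a,b]$ has a jump of size at least 1.

**Proof:** Fix $\tau$. Put $\phi=g_0^Tv$ and $z_0=-(H-\lambda_1I)^+g_0$, and write $s=\xi v+z$ with $z\perp v$. Completing the square gives

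$$\psi_\tau(s)=\psi_0+\xi\phi+\tfrac12(z-z_0)^T(H-\lambda_1I)(z-z_0)+\tfrac12|\lambda_1|(1-\|s\|^2),$$

where $\psi_0$ does not depend on $s$. Taking $z=z_0$ and $\xi=\pm(1-\|z_0\|^2)^{1/2}$ shows that $\psi_\tau^*\le\psi_0-|\phi|/2$. Every $\sigma$-step therefore satisfies

$$\big(\xi\phi+\tfrac12|\phi|\big)+\tfrac12\gamma\|z-z_0\|^2+\tfrac12|\lambda_1|(1-\|s\|^2)\le\sigma. \tag{2.4}$$

Since $\gamma\le|\lambda_1|\le1$, the last term on the left is at least $-2\sigma$.

Suppose $|\xi|\le\frac12$, so that the first term of (2.4) is nonnegative. If $\|z\|\ge\frac12$ we obtain $\gamma/32\le3\sigma$. If $\|z\|<\frac12$, then $\|s\|^2<\frac12$ and we obtain $\gamma/4\le\sigma$. Both are false, so $|\xi|>\frac12$ throughout $[a,b]$.

At the two endpoints (2.4) gives $\xi\phi\le3\sigma-\omega/2<0$, so $\xi$ takes both signs. Some point of $[a,b]$ then has values $\xi>\frac12$ and $\xi<-\frac12$ in each of its neighborhoods. As $\xi=v^Ts$, with $v$ continuous and $s$ bounded, that point is a jump of size at least 1. ∎

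**Lemma(2.5):** Suppose a problem with $A\in R^{n'\times t'}$ meets the hypotheses of Lemma(2.3), with the same $\gamma$ and $\omega$, on $K$ intervals with disjoint interiors. If $n'\le n$, $t'\le t\le n$ and $\sigma\le\min\{\gamma,\omega\}/200$, then $J(n,t,\sigma)\ge K/2$. This holds with $c=0$ and with only jumps of size at least 1 counted.

**Proof:** Border $B$, $A$ and $g_0$ with zeros to reach the required dimensions. Then perturb $A$ to have full column rank, so slightly that $\psi_\tau(s)$ changes by at most $\sigma/2$ for $\|s\|\le2$ and $\tau$ in the given intervals. On those intervals, the first $n'$ components of a $\sigma$-step for the new problem form a $2\sigma$-step for the old one. Each interval thus contains a jump of size at least 1, and no point lies in more than two intervals. ∎

## III. The upper bounds.

We will apply Lemma(2.2) in a small subspace that serves all values of $\mu$ at once. Krylov subspaces are a standard way of reducing a single trust region problem (Gould, Lucidi, Roma and Toint [1999]). Here we use one Krylov subspace for each dyadic part of the spectrum of $B$. The resulting product of two logarithms is familiar from low rank approximation of Cauchy matrices (Beckermann and Townsend [2017]).

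**Lemma(3.1):** Assume (1.4) and let $m\ge1$ be an integer. There is a subspace $V$ of dimension at most $(t+1)(m^2+m+2)$ that contains, for every $\tau>0$, a $2^{-m}$-step of norm at most 1.

**Proof:** We may assume $n>t$. Let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $B$, fix orthonormal eigenvectors, and put $\beta=\beta_{t+1}$. Let $E_*$ be the span of the first $t$ eigenvectors. Divide the others into groups spanning

- $E_j$, for $j=0,\dots,m$, when $\beta_i-\beta\in(2^{-j},2^{1-j}]$;
- $E_\infty$, when $\beta_i-\beta\in[0,2^{-m}]$.

Let $G=[g_0,A]$, and let $G_j$ be obtained by projecting its columns onto $E_j$. For $j\le m$, let $V_j\subseteq E_j$ be spanned by the columns of $G_j,BG_j,\dots,B^{m-1}G_j$. If $\dim E_\infty\le t+2$, put $V_\infty=E_\infty$. Otherwise let $V_\infty$ be a $(t+2)$-dimensional subspace of $E_\infty$ containing the range of $G_\infty$. The dimension of

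$$V=E_*\oplus V_0\oplus\dots\oplus V_m\oplus V_\infty$$

obeys the stated bound.

Fix $\tau$, and let $s$ and $\alpha$ be as in Lemma(2.1). The span of the first $t+1$ eigenvectors contains a unit vector $z$ with $A^Tz=0$. Hence

$$0\le z^T(H+\alpha I)z\le\beta+\alpha. \tag{3.2}$$

Moreover $(B+\alpha I)s=-g_0-\tau A(A^Ts+c)=Gy$ for some $y$. Let $s_*$, $s_j$ and $s_\infty$ be the components of $s$ in the spaces above.

For $j\le m$ put $\rho=\alpha+\beta+\frac32\,2^{-j}$. By (3.2), the restriction of $N=I-(B+\alpha I)/\rho$ to $E_j$ has norm at most $\frac13$. Also

$$s_j-N^ms_j=\rho^{-1}(I+N+\dots+N^{m-1})G_jy\in V_j.$$

The orthogonal projection $s_j'$ of $s_j$ onto $V_j$ therefore satisfies $\|s_j-s_j'\|\le3^{-m}\|s_j\|$. It also satisfies $G^Ts_j'=G^Ts_j$, because $V_j$ contains the range of $G_j$.

Choose $s_\infty'\in V_\infty$ with the same norm as $s_\infty$ and the same projection onto the range of $G_\infty$. This is possible because either $V_\infty=E_\infty$ or $V_\infty$ contains a unit vector orthogonal to that range.

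The vector $s'=s_*+\sum_{j\le m}s_j'+s_\infty'$ lies in $V$, with $\|s'\|\le\|s\|$ and $G^Ts'=G^Ts$. Only the term of $\psi_\tau$ containing $B$ has changed, and so

$$\psi_\tau(s')-\psi_\tau(s)=\tfrac12(s'^TBs'-s^TBs)\le3^{-m}\sum_{j\le m}\|s_j\|^2+2^{-m-1}\|s_\infty\|^2\le2^{-m}.\qquad∎$$

**Proof of Theorem(1.6)(i):** Take $m=\lceil\log_2(2/\sigma)\rceil$. In an orthonormal basis of $V$, the restriction of (1.1) to $V$ again has the form (1.2). Lemma(2.2) with $\delta=\sigma/2$ gives

$$J(n,t,\sigma)\le t\min\{n,\ (t+1)(m^2+m+2)\}\le CtD.$$

The second bound is the usual grid argument for approximate Pareto sets (Papadimitriou and Yannakakis [2000]). Put $q(s)=g_0^Ts+\frac12s^TBs$. Then $|q|\le\frac32$ on the ball, and $\psi_\tau(s)$ equals $q(s)+\frac\tau2\|A^Ts+c\|^2$ up to a term independent of $s$. Choose exact minimizers $s^*(\tau)$. Comparing their optimality at two values of $\tau$ shows that $q(s^*(\tau))$ is nondecreasing.

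Let $j(\tau)$ be the least $j\ge1$ with $q(s^*(\tau))\le j\sigma-\frac32$. For each $j$ that occurs, let $z_j$ minimize $\|A^Ts+c\|$ subject to $\|s\|\le1$ and $q(s)\le j\sigma-\frac32$. Then $z_{j(\tau)}$ is a $\sigma$-path. Since $j(\tau)$ is nondecreasing, this path has at most $\lceil3/\sigma\rceil-1$ jumps. ∎

## IV. The lower bounds.

By Lemma(2.5), we need a vector $v(\tau)$ that crosses a fixed hyperplane many times, by a visible margin, while $\lambda_1$ stays separated from $\lambda_2$. A direct sum gives a number of crossings proportional to $t$, which is enough for part (iv).

**Proof of Theorem(1.6)(iv):** Let

$$M(\tau)=\begin{pmatrix}0&-1\\-1&1\end{pmatrix}+\tau\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

For $\tau\ge0$ its smaller eigenvalue lies in $[\tau/2-2,\ \tau]$, and its two eigenvalues differ by at least 1. The eigenvector for the smaller one is $(\cos\theta,\sin\theta)^T$ with $\tan2\theta=2-\tau$ and $|\theta|<\pi/4$. Its second component exceeds $\frac13$ at $\tau=1$ and is below $-\frac13$ at $\tau=3$.

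For $K\ge1$ put $\gamma=1/(6K)$ and $T=14K$. Let $H(\tau)$ be block diagonal with blocks

$$\gamma\big[M(\tau/T^i)-(6(K-i)+4)I\big],\qquad i=1,\dots,K,$$

and let $g_0=\frac\gamma{10}(0,1,0,1,\dots,0,1)^T$. This has the form (1.2) with $A$ of order $2K$, and (1.4) holds.

On $[T^i,3T^i]$, block $i$ has an eigenvalue at most $-\gamma(6(K-i)+1)$. The eigenvalues of block $j$ are at least $-\gamma(6(K-j)+6)$ if $j>i$, and at least $\gamma K$ if $j<i$. So $\lambda_1$ belongs to block $i$, and the eigenvalues of block $j$ exceed it by at least $\gamma|i-j|$. Hence

$$\|(H-\lambda_1I)^+g_0\|^2\le\frac1{100}\Big(1+2\sum_{l\ge1}l^{-2}\Big)<\frac1{16}.$$

Now apply Lemma(2.5) with $\omega=\gamma/30$ and $K=\lfloor\min\{t/2,\ 1/(36000\sigma)\}\rfloor$. ∎

To go further we need an operation that multiplies the numbers of crossings instead of adding them. It is easier to describe for a quadratic function of $v$ than for a linear one.

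**Definition(4.1):** An *oscillator* with $K$ *swings* and *gap* $\gamma>0$ consists of a family $H(\tau)=B+\tau AA^T$, a symmetric matrix $W$, and points $0<\tau_0<\dots<\tau_K$ such that

1) $\|B\|+\gamma\le1$;

2) $\lambda_1+\gamma\le\min\{0,\lambda_2\}$ on $[\tau_0,\tau_K]$;

3) the *signal* $x(\tau)=v(\tau)^TWv(\tau)$ has modulus at least 1 at $\tau_0,\dots,\tau_K$, with alternating signs.

Its *size* is the shape of $A$.

Our first oscillator has a single constraint and accounts for the factor $\ln^2(1/\sigma)$. It is based on the rational function that Newman [1964] used to approximate $|x|$.

**Lemma(4.2):** For every $k\ge1$ there is an oscillator of size $(k+1)\times1$ with $k$ swings and $\max\{1/\gamma,\|W\|\}\le\exp(C\sqrt k)$. For this oscillator there is also a unit vector $\hat g$ such that the numbers $\hat g^Tv(\tau_i)$ alternate in sign and have modulus at least $\exp(-C\sqrt k)$.

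**Proof:** Put $h=k^{-1/2}$, $p_j=e^{-jh}$, $\delta=e^{-(k+1)h}$ and $\rho=(\delta/4k)^{1/2}$. Index the coordinates by $0,\dots,k$, and set

$$B_0=diag(-2,p_1,\dots,p_k),\qquad a=(1,\rho,\dots,\rho)^T,\qquad H(\tau)=\tfrac13(B_0+\tau aa^T).$$

For $y\in[\delta,1]$ let $z(y)=(B_0+yI)^{-1}a$, and define $\tau(y)$ by

$$\frac1{\tau(y)}=-a^Tz(y)=\frac1{2-y}-\rho^2\sum_{j=1}^k\frac1{y+p_j}.$$

The right side is at least $\frac14$ and increases with $y$. So $\tau(y)$ is positive, continuous and decreasing.

The vector $z(y)$ is an eigenvector of $H(\tau(y))$ with eigenvalue $-y/3$. Since $\lambda_2\ge p_k/3>0$, this eigenvalue is $\lambda_1$. Conditions 1) and 2) thus hold with $\gamma=\delta/3$. We take $v=z/\|z\|$ and note that $\|z\|^2\le2/\delta$.

Now let

$$R(y)=\prod_{j=1}^k\frac{y-p_j}{y+p_j},\qquad y_i=e^{-(i+1/2)h},\qquad\tau_i=\tau(y_i),\qquad i=0,\dots,k.$$

The sign of $R(y_i)$ is $(-1)^i$. For $u>0$ we have

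$$\sum_{l\ge1}\ln\coth(lu)\le\frac1u\int_0^\infty\ln\coth\xi\,d\xi=\frac{\pi^2}{8u}.$$

If $r_j$ is the residue of $R$ at $-p_j$, it follows that

$$|R(y_i)|=\prod_{j=1}^k\tanh\frac{|2i+1-2j|h}4\ge e^{-\pi^2/h},\qquad|r_j|=2p_j\prod_{l\ne j}\coth\frac{|l-j|h}2\le2e^{\pi^2/(2h)}.$$

Partial fractions give $R(y)/(y-2)=b^Tz(y)$, where $b_0=R(2)\in(0,1)$ and $b_j=-r_j/(\rho(2+p_j))$. Hence $\|b\|\le\exp(C\sqrt k)$, and $\hat g=b/\|b\|$ has the stated property.

Finally, let $e_0$ be the coordinate vector with index 0. Then

$$v^T(be_0^T+e_0b^T)v=\frac{2R(y)}{(2-y)^2\|z\|^2}.$$

So $W=\exp(C\sqrt k)(be_0^T+e_0b^T)$ satisfies condition 3) for a suitable $C$. ∎

Next we need a pencil that turns one swing of its input into quadratically many swings of its output.

**Lemma(4.3):** For every integer $r\ge2$ there are symmetric matrices $P,Q,Y$ of order $2r$ and a number $\Gamma_r\in[1,\exp(Cr^2)]$ with the following properties.

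(i) The norms of $P$, $Q$ and $Y$ are at most $\Gamma_r$.

(ii) For every real $x$, the two smallest eigenvalues of $P+xQ$ differ by at least $1/\Gamma_r$.

(iii) Let $u(x)$ be a unit eigenvector for the smallest eigenvalue. There are points $x_1<\dots<x_{r^2}$ in $[-1,1]$ at which $u^TYu$ has modulus at least 2, with alternating signs.

**Proof:** See Appendix A.

Used once with $r$ near $t$, this pencil would give a lower bound only for exponentially small $\sigma$. We will instead use a small $r$ many times. A weak Kronecker coupling feeds the signal of an oscillator into the pencil as its parameter $x$, and the loss of gap at each repetition does not depend on the dimension already reached. The perturbation estimate is a version of the projection lemma of Kempe, Kitaev and Regev [2006]. The fact that composition multiplies oscillations has also been used for neural networks (Telgarsky [2016]).

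**Lemma(4.4):** Suppose an oscillator has size $n\times t$, $K$ swings, gap $\gamma$ and $\|W\|=w$. For each $r\ge2$ there is an oscillator of size $2rn\times2rt$ with $(r^2-1)K$ swings, gap $\gamma'=\gamma/(128w^2\Gamma_r^6)$, and $\|W'\|\le\Gamma_r$.

**Proof:** Write $\Gamma=\Gamma_r$ and note that $w\ge1$. Put

$$T=I\otimes P+W\otimes Q,\qquad\theta=2w\Gamma\ge\|T\|,\qquad\eta=\frac\gamma{16\theta^2\Gamma^3}.$$

Then $\eta\theta\le\gamma/4$ and $\gamma'=\eta/(2\Gamma)$. Define

$$H'(\tau)=(B\otimes I+\eta T)+\tau(A\otimes I)(A\otimes I)^T,\qquad W'=I\otimes Y.$$

Condition 1) holds because $\eta\theta+\gamma'\le\gamma$.

Fix $\tau\in[\tau_0,\tau_K]$, and let $\lambda_1$, $v$ and $x$ belong to the given oscillator. Let $\nu$ be the smallest eigenvalue of $P+xQ$, so that $|\nu|\le\theta$. Put $z_0=v\otimes u(x)$.

Split an arbitrary unit vector as $z=a+b$, where $a=v\otimes y$ and $b$ is orthogonal to $v\otimes R^{2r}$. Then

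$$\begin{aligned}z^TH'z-\lambda_1&\ge\gamma\|b\|^2+\eta a^TTa-2\eta\theta\|b\|-\eta\theta\|b\|^2\\&\ge\tfrac12\gamma\|b\|^2+\eta a^TTa-4\eta^2\theta^2/\gamma.\end{aligned}$$

By Lemma(4.3)(ii),

$$a^TTa=y^T(P+xQ)y\ge(\nu+1/\Gamma)\|a\|^2-(z_0^Tz)^2/\Gamma.$$

Since $\gamma/2\ge2\eta\theta\ge\eta(\nu+1/\Gamma)$, we arrive at

$$z^TH'z\ \ge\ \lambda_1+\eta\nu+\frac\eta\Gamma\Big(1-(z_0^Tz)^2-\frac1{4\Gamma^2}\Big). \tag{4.5}$$

On the other hand, $\lambda_1'\le z_0^TH'z_0=\lambda_1+\eta\nu\le-\frac34\gamma$. Applying (4.5) to all $z\perp z_0$ gives $\lambda_2'\ge\lambda_1+\eta\nu+\gamma'$. This proves condition 2).

Applying (4.5) to the new eigenvector $v'$ shows that the sine of its angle with $z_0$ is at most $1/(2\Gamma)$. The trace norm of $v'v'^T-z_0z_0^T$ is twice that sine. The new signal therefore satisfies

$$\big|x'(\tau)-u(x(\tau))^TYu(x(\tau))\big|\le1. \tag{4.6}$$

On each interval $[\tau_{i-1},\tau_i]$ the continuous function $x(\tau)$ crosses $[-1,1]$. Its first visits to $x_1,\dots,x_{r^2}$ in that interval occur in this order or in the reverse order. By (4.6), $x'$ has modulus at least 1 at those visits, with alternating signs. The last of these visits in one interval and the first in the next are to the same point $x_j$, and we keep only one of the two. This leaves $(r^2-1)K$ swings. ∎

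It remains to return from the quadratic signal to a linear one. For this we use a random hyperplane, as in Goemans and Williamson [1995].

**Lemma(4.7):** There is an absolute constant $C_0\ge1$ such that the following hold for all integers $k\ge1$, $r\ge2$, $L\ge0$ and $1\le t\le n$.

(i) If $n\ge k+1$ and $\ln(1/\sigma)\ge C_0\sqrt k$, then $J(n,t,\sigma)\ge k/2$.

(ii) If $t\ge4(2r)^L$, $n\ge4(2r)^L(k+1)$ and $\ln(1/\sigma)\ge C_0(\sqrt k+Lr^2)$, then
$$J(n,t,\sigma)\ge k(r^2-1)^L/C_0.$$

**Proof:** For any oscillator and any unit vector $\hat g$, the choice $g_0=\gamma\hat g/4$ satisfies (1.4) and the two displayed conditions of Lemma(2.3). Part (i) now follows from Lemmas (4.2) and (2.5).

For (ii), start from Lemma(4.2). Apply Lemma(4.4) $L$ times with parameter $r$, and once more with parameter 2. The resulting oscillator has size $N\times4(2r)^L$, where $N=4(2r)^L(k+1)$. It has $K=3k(r^2-1)^L$ swings and $\|W\|\le\Gamma_2$. Each application replaces $W$ by a matrix whose norm bound depends only on the parameter just used. Hence

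$$\ln(1/\gamma)+\ln N\le C(\sqrt k+Lr^2). \tag{4.8}$$

Write $v_i=v(\tau_i)$. We have $2\le|x(\tau_i)-x(\tau_{i-1})|\le2\Gamma_2\|v_i-v_{i-1}\|$, so the angle between $v_{i-1}$ and $v_i$ is at least $1/\Gamma_2$.

Let $b$ be a standard Gaussian vector in $R^N$, and put $p=1/(\pi\Gamma_2)$. The numbers $b^Tv_{i-1}$ and $b^Tv_i$ have opposite signs with probability at least $p$. Each of the three events

$$|b^Tv_{i-1}|<p/4,\qquad|b^Tv_i|<p/4,\qquad\|b\|^2>5N/p$$

has probability at most $p/5$. Taking expectations, we find one $b$ such that, for at least $2pK/5$ indices $i$, the signs are opposite and none of the three events occurs.

Take $\hat g=b/\|b\|$. On the corresponding intervals the hypotheses of Lemma(2.3) hold with $\omega=\gamma/(C\sqrt N)$. Lemma(2.5) and (4.8) complete the proof. ∎

**Proof of Theorem(1.6)(ii) and (iii):** Put $\Lambda=\ln(1/\sigma)$. By enlarging $C_\epsilon$ we may assume $\Lambda\ge2C_0$.

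If $t$ is bounded in terms of $\epsilon$, both parts follow from Lemma(4.7)(i) with $k=\min\{n-1,\lfloor(\Lambda/C_0)^2\rfloor\}$. We may therefore assume that $t$ is large.

Take $k=\lfloor\min\{n/t,\ (\Lambda/2C_0)^2\}\rfloor$. Then $k\ge1$ and $k\ge D/(Ct)$. Lemma(4.7)(ii) gives

$$J(n,t,\sigma)\ge\frac{(r^2-1)^LD}{Ct}\qquad\text{whenever }\ 8(2r)^L\le t\ \text{ and }\ \Lambda\ge2C_0Lr^2. \tag{4.9}$$

For part (ii), fix $L=\lceil2/\epsilon\rceil$ and let $r$ be the largest integer with $8(2r)^L\le t$. Since $t$ is large, $r\ge2$. Also $r^2\le t^\epsilon$, so the condition on $\Lambda$ holds. From $t/8<(2r+2)^L\le(3r)^L$ and $r^2-1\ge(3r)^2/12$ we obtain

$$(r^2-1)^L\ge t^2/(64\cdot12^L).$$

For part (iii), fix $r$ so large that $r^2-1\ge(2r)^{2-\epsilon}$, and let $L$ be the largest integer with $8(2r)^L\le t$. Then $L\le\ln t$, so the condition on $\Lambda$ follows from $\Lambda\ge C_\epsilon\ln(2t)$. Moreover

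$$(r^2-1)^L\ge\big(t/(16r)\big)^{2-\epsilon}.$$

In both cases (4.9) is the required bound. Every lower bound was obtained through Lemma(2.5), which gives the last assertion of the theorem. ∎

## Concluding Remarks

We set out to learn how far the tolerance in (1.3) can reduce the need to restart a trust region step as $\mu$ decreases. It removes the dependence on the number of variables, but in the ranges of parts (ii) and (iii) it does not remove the nearly quadratic dependence on the number of constraints. In the range of part (ii), the subspace of Lemma(3.1) is also of optimal order. Indeed, a $d$-dimensional subspace containing a feasible $(\sigma/2)$-step for every $\mu$ yields a $\sigma$-path with at most $td$ jumps, so some problems require $d\ge D/C_\epsilon$.

These results count discontinuities at a fixed iterate. They are not bounds on the arithmetic cost of one solve or on the iterations of an outer penalty method. The constants have not been optimized, and they give no information at a tolerance as loose as $0.01$.

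Two questions remain open. The first is the exact order of $J$ between the ranges of parts (ii) and (iv), and in particular whether the factor $t^\epsilon$ in (iii) can be removed when $\sigma$ is a fixed power of $1/t$. The second is whether a bound independent of $n$ holds for the purely relative test, that is, for (1.3) with $\sigma_2=0$.

## Appendix A

This appendix proves Lemma(4.3). The argument has three parts.

I. Define $P+xQ$ as a diagonal matrix minus a small rank one matrix, and bound its eigenvalue gap.

II. Expand $u(x)$ at $r$ groups of $r$ points, a different diagonal entry being smallest on each group.

III. Choose one row of $Y$ for each group by rational interpolation.

**I.** Put $y=2rx$, and define

$$\ell_i=i^2-2iy=(y-i)^2-y^2,\qquad\ell_{r+j}=j,\qquad i,j=1,\dots,r.$$

Let $\mathbf 1$ be the vector of ones. For a number $0<\delta\le1/(8r)$ to be chosen below, set

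$$P+xQ=diag(\ell_1,\dots,\ell_{2r})-\delta\mathbf 1\mathbf 1^T. \tag{A.1}$$

The smallest eigenvalue $\nu$ is at most the smallest diagonal entry of (A.1), which is $\min_l\ell_l-\delta$. By interlacing, the next eigenvalue is at least $\min_l\ell_l$. The gap is thus at least $\delta$ for every real $x$. The eigenvalue equation also shows that $u_l$ is proportional to $1/(\ell_l-\nu)$, and that

$$\delta\sum_{l=1}^{2r}\frac1{\ell_l-\nu}=1. \tag{A.2}$$

**II.** Consider the $r^2$ points $y_{ik}=i+k/(4r)$, for $i,k=1,\dots,r$. They increase with the index $ri+k$, and the corresponding values of $x$ lie in $[0,1]$. At $y_{ik}$ we have

$$\ell_i=-z_{ik},\quad\text{where }z_{ik}=i^2+\frac{ik}{2r},\qquad\text{and}\qquad\ell_l-\ell_i\ge\tfrac12\quad\text{for }l\ne i.$$

Equation (A.2) gives $1-4r\delta\le\delta/(\ell_i-\nu)\le1$. Hence $\ell_i-\nu=\delta(1+O(r\delta))$. Taking $u$ positive and using $u_l/u_i=(\ell_i-\nu)/(\ell_l-\nu)$, we find

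$$u_i=1+O(r\delta),\qquad u_l=\frac{\delta\,(1+O(r\delta))}{\ell_l-\ell_i}\quad(l\ne i). \tag{A.3}$$

All implied constants are absolute.

**III.** For each $i$ we choose $d_{i1},\dots,d_{ir}$ so that

$$\sum_{j=1}^r\frac{d_{ij}}{j+z_{ik}}=(-1)^{ri+k},\qquad k=1,\dots,r. \tag{A.4}$$

To do so, let $F_i$ be the polynomial of degree less than $r$ that takes the value $(-1)^{ri+k}\prod_j(j+z_{ik})$ at $z_{ik}$. Partial fractions show that $d_{ij}=F_i(-j)/\prod_{l\ne j}(l-j)$ solves (A.4). We have $j+z_{ik}\le2r^2$, and for fixed $i$ the points $z_{ik}$ are at least $1/(2r)$ apart. Lagrange's formula therefore gives

$$|d_{ij}|\le\bar d:=r(2r^2)^r(4r^3)^{r-1}\le\exp(Cr^2).$$

Set $Y_{i,r+j}=Y_{r+j,i}=2d_{ij}/\delta$, and let the other entries of $Y$ be zero. At $y_{ik}$, equations (A.3) and (A.4) give

$$u^TYu=\frac4\delta\sum_{l,j=1}^rd_{lj}u_lu_{r+j}=4(-1)^{ri+k}+O(r^2\bar d\,\delta).$$

Here the terms with $l=i$ supply the main term, and each of the others is $O(\bar d\,\delta)$.

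Choose $\delta=1/(Cr^2\bar d)$, with $C$ large enough that the error is at most 2. This proves (iii). Since $1/\delta$, $\|P\|$, $\|Q\|$ and $\|Y\|$ are all at most $\exp(Cr^2)$, parts (i) and (ii) hold with $\Gamma_r$ equal to their maximum. ∎
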